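\documentclass[11pt, a4paper]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\mathbf{E}_\tau}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Wl}{W^{\log}}
\newcommand{\Fl}{F^{\log}}

\title{\textbf{Bootstrapping Through Many Forks:\\ Multiplicative Accuracy, Step-Size Thresholds,\\ and Log-Value Critics}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
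\maketitle

\begin{abstract}
A critic for long-horizon reasoning must estimate exponentially small values up to a constant factor, and it has been predicted that this favors learning their logarithms. We determine how sampling error compounds through $T$ forks under tabular temporal-difference (TD) learning with a small step size $\alpha$. The noise parameter is the \emph{relative policy variance} $\chi=\max_s\sigma^2_\pi(s)/V(s)^2$. (i) For ordinary value-space TD, the chain of binary forks is exactly the worst MDP with given $T$ and $\chi$. (ii) On the chain, value-space TD is multiplicatively accurate if and only if $\alpha\sqrt T\to0$. When $\alpha\sqrt T\to\infty$ it is still unbiased, yet its typical output is too small by the factor $\exp((1+o(1))\chi^2\alpha^2T/24)$. (iii) Log-space TD is accurate if and only if $\alpha T\to0$. When $\alpha T\to\infty$ its output is too large by the factor $\exp((1+o(1))\chi\alpha T/2)$. For sampling error, the predicted ranking is thus reversed. Value-space TD reaches fixed relative accuracy in $\Theta(T^{3/2})$ sweeps, and no deterministic step-size schedule shared by the states improves that order.
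\end{abstract}

\section{Introduction}

Li \cite{li} studies credit assignment on a chain of forks, where one wrong choice forfeits the reward. Values on the chain are exponentially small, so Monte Carlo estimation is exponentially costly and a critic is useful only if its error is multiplicative. Since the log-value is a sum of bounded increments, Li predicts that bootstrapped log-value critics dominate at long horizons, and defers the propagation of errors to TD contraction arguments.

The available analyses do not settle that propagation. Sharp finite-sample bounds for TD control additive error \cite{lcc}. Cheng and Weare \cite{cw}, the closest work, prove polynomial bounds on relative error for rare events, but for batch least-squares TD and in the central-limit regime of a fixed MDP. Constant-step algorithms are known to have stationary laws \cite{appb}, with a bias of order $\alpha$ when the update is nonlinear \cite{ddb}. We let the horizon grow as the step size shrinks, and ask:

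\begin{enumerate}[label=(Q\arabic*), leftmargin=*]
\item \textbf{Compounding.} By what factor is an ordinary TD critic wrong after bootstrapping through $T$ forks?
\item \textbf{Parameterization.} Is the factor smaller if the critic learns the log-value?
\end{enumerate}

Section~\ref{sec:setup} defines the two critics. Section~\ref{sec:worst} reduces (Q1) from all MDPs to the chain, where the TD estimate is the partition function of a directed polymer. The logarithm of the error factor then has a drift \emph{quadratic} in $\alpha$ (Section~\ref{sec:value}). The answer to (Q2) is no, because for the log-value critic the drift is \emph{linear} in $\alpha$ (Section~\ref{sec:log}). Section~\ref{sec:implications} converts both laws into sample counts.

\section{Setup: Two Critics and One Noise Parameter}
\label{sec:setup}

Fix a policy in a finite MDP with layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_T$ and terminal reward $R:\mathcal S_T\to[0,1]$. Let $V$ be its value function, with $V(s_0)>0$, and let $s'$ denote a random successor of $s$ under the policy.

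\begin{definition}[Relative variance]
$\M(T,\chi)$ is the class of such MDPs and policies with
\[
\Var\big(V(s')\mid s\big)\le\chi\,V(s)^2\qquad\text{at every nonterminal }s .
\]
\end{definition}

With deterministic transitions the left side is the policy variance $\sigma^2_\pi(s)$ of \cite{li}. Otherwise it also includes the environmental variance. The \emph{chain} moves from $s_{i-1}$ to $s_i$ with probability $p=1/(1+\chi)$ and otherwise fails permanently, and only $s_T$ is rewarded. It has $V(s_0)=p^{T}$ and meets the constraint with equality. Throughout, $\chi>0$ is fixed, and constants $c,C$ may depend on it and change between lines.

A critic is a table $v$ with entries in $[0,1]$ and $v=R$ on $\mathcal S_T$. In one \emph{sweep}, every nonterminal state independently draws a successor and reads the target $y=v(s')$. All entries are then updated by $v(s)\leftarrow F(v(s),y)$. For a step size $\alpha\in(0,\frac12]$ we compare
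\begin{align}
\text{(value-space)}\qquad F^{\mathrm{val}}(v,y)&=(1-\alpha)v+\alpha y,\label{eq:val}\\
\text{(log-space)}\qquad \Fl(v,y)&=u\,e^{\alpha(y/u-1)},\qquad u=\max\{v,\alpha y\},\label{eq:log}
\end{align}
with $\Fl(0,0)=0$. Rule~\eqref{eq:val} is TD(0) \cite{sutton}.

Rule~\eqref{eq:log} is the step $\ell\leftarrow\ell+\alpha(y/v-1)$ on $\ell=\log v$, which is the semi-gradient of the Itakura--Saito or Gumbel regression loss \cite{garg}. There is little freedom in this choice. Regression on $\log y$ is undefined at a failure. If an increment $h(y/v)$ has mean zero at the true values of every chain, then $p\,h(1/p)+(1-p)h(0)=0$ for all $p$, so $h(z)\propto z-1$ for $z=0$ and $z>1$. The floor $\alpha y$ prevents overshooting. Removing it can only increase the overestimate found below (Section~\ref{sec:log}).

Both rules are homogeneous of degree one and satisfy
\begin{equation}
F(1,1)=1,\qquad 0\le\partial_vF\le e^{-\alpha},\qquad 0\le\partial_yF\le e\alpha .
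\label{eq:lip}
\end{equation}
For two runs with the same draws, the largest discrepancy on layer $j$ after $n$ sweeps therefore obeys $d_j(n)\le e^{-\alpha}d_j(n-1)+e\alpha\,d_{j+1}(n-1)$, with $d_T=0$. It tends to zero at a deterministic rate. Starting in the infinite past thus defines a \emph{steady state}, whose law is the limit from every initialization. We write $W$ and $\Wl$ for the steady-state ratio $v(s_0)/V(s_0)$ under \eqref{eq:val} and \eqref{eq:log}.

\section{The Chain of Forks Is the Worst Case}
\label{sec:worst}

Let $w(s,t)$ be the ratio $v(s)/V(s)$ in the value-space steady state $t$ sweeps ago. Let $S_{s,t}$ be the successor that $s$ drew when reading that table, and put $\rho_{s,t}=V(S_{s,t})/V(s)$. Unrolling \eqref{eq:val} gives
\begin{equation}
w(s,t)=\sum_{u>t}q(u-t)\,\rho_{s,u}\,w(S_{s,u},u),\qquad q(l)=\alpha(1-\alpha)^{l-1}.
\label{eq:unroll}
\end{equation}
States of value zero have $v=0$ and are omitted. Since $w=1$ on the last layer and $\E\rho_{s,u}=1$, the critic is unbiased: $\E W=1$.

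Let $0=\tau_0<\tau_1<\cdots$ be a random walk with step law $q$, and let $\Et$ average over it. On the chain, \eqref{eq:unroll} says that $W$ equals
\begin{equation}
Z_T=\Et\prod_{i=1}^T\xi_{i,\tau_i},
\label{eq:Z}
\end{equation}
where the $\xi_{i,t}$ are independent copies of $\xi=\mathrm{Bernoulli}(p)/p$, which has mean $1$ and variance $\chi$. This is the partition function of a directed polymer \cite{comets}. Its length is the horizon, and its transverse coordinate is the age of a training sample. We call $(\xi_{i,t})_t$ the $i$th \emph{row}.

\begin{theorem}[Extremality of the chain]
\label{thm:worst}
For every member of $\M(T,\chi)$, every step size, and every $\lambda\ge0$,
\[
\Var W\le\Var Z_T,\qquad \E e^{-\lambda W}\le\E e^{-\lambda Z_T},\qquad \E\log W\ge\E\log Z_T .
\]
\end{theorem}

\begin{proof}
Appendix~\ref{app:worst}.
\end{proof}

The comparison loses no constant. It does not depend on the number of states or actions, or on the size of $V(s_0)$.

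\section{Value-Space Error Drifts Quadratically in the Step Size}
\label{sec:value}

\begin{lemma}[Moment bounds]
\label{lem:moments}
If $\alpha\sqrt T\le c$, then $\Var Z_T\asymp\alpha\sqrt T$. If $\alpha\le c$, then for all $T$,
\begin{equation}
\|\log Z_T\|_2\le C(1+\alpha^2T).
\label{eq:apriori}
\end{equation}
\end{lemma}

\begin{proof}
Appendix~\ref{app:moments}.
\end{proof}

Adding $T$ independent errors of variance $\alpha$ would give $\alpha T$. The true variance is smaller because an error made $i$ forks downstream passes through $i$ moving averages, which reduce its variance to order $\alpha/\sqrt i$. Beyond the threshold, the typical estimate separates from its mean at an explicit rate.

\begin{theorem}[Value-space law]
\label{thm:value}
Along any sequence with $\alpha\to0$ and $\alpha^2T\to\infty$,
\[
\frac{\log Z_T}{\alpha^2T}\;\longrightarrow\;-\frac{\chi^2}{24}\qquad\text{in }L^1 .
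\]
Consequently $\min_{\M(T,\chi)}\E\log W=-(1+o(1))\,\chi^2\alpha^2T/24$.
\end{theorem}

\begin{proof}
Appendix~\ref{app:value} proves the limit. The consequence follows from Theorem~\ref{thm:worst}.
\end{proof}

The threshold corresponds to the intermediate disorder scale of \cite{akq}, and $1/24$ is the constant of the continuum polymer \cite{acq}. For the simple-random-walk polymer at high temperature, Lacoin \cite{lacoin} found the exponent of the free energy and Nakashima \cite{nakashima} its constant. Those theorems do not cover \eqref{eq:Z}, where the weights have fixed variance and an atom at zero, the walk varies with $\alpha$, and the two limits are joint.

Our proof compares \eqref{eq:Z} with the gamma polymer of \cite{css,oo}, using the stationary version due to Corwin, Sepp\"al\"ainen and Shen \cite{css}. Lindeberg comparison with a solvable polymer was used in \cite{kq,ransford}. Here we exchange whole rows, in an order that keeps the remaining rows stationary, and this controls the zero weights.

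\section{Log-Space Error Drifts Linearly in the Step Size}
\label{sec:log}

Rules \eqref{eq:val} and \eqref{eq:log} agree to first order in $\alpha$. At the true values, the second-order term of the exponential raises an entry by a fraction $\chi\alpha^2/2$ per sweep on average, and the entry relaxes at rate $\alpha$. This suggests a relative error of $\chi\alpha/2$ per fork. The next theorem shows that these errors add, however long the chain is.

\begin{theorem}[Log-space law]
\label{thm:log}
On the chain, along any sequence $(\alpha,T)$ with $\alpha\to0$,
\[
\E\Big|\log\Wl-\tfrac12\chi\alpha T\Big|=o(1+\alpha T).
\]
\end{theorem}

\begin{proof}
Appendix~\ref{app:log}.
\end{proof}

Without the floor, the update $ve^{\alpha(y/v-1)}$ is at least $\Fl(v,y)$. As $\Fl$ is monotone, the unfloored critic dominates the floored one at every sweep, given the same draws and the same positive initial entries.

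\begin{corollary}[Step-size thresholds]
\label{cor:threshold}
On the chain, as $\alpha\to0$,
\[
W\to1\text{ in probability}\iff\alpha\sqrt T\to0,\qquad
\Wl\to1\text{ in probability}\iff\alpha T\to0 .
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:log} gives the second equivalence, and Lemma~\ref{lem:moments} gives sufficiency in the first. Suppose $\alpha^2T\to x>0$ along a subsequence. If $x=\infty$, apply Theorem~\ref{thm:value}. If $x<\infty$, then $\log Z_T$ is uniformly integrable by \eqref{eq:apriori}, while $\limsup\E\log Z_T\le-\chi^2x/24$ by \eqref{eq:upper} below. So $\log Z_T$ does not tend to zero in probability.
\end{proof}

Throughout the range $T^{-1}\ll\alpha\ll T^{-1/2}$, the value-space critic is therefore accurate on every member of $\M(T,\chi)$, while the log-space critic is wrong on the chain by a diverging factor.

\section{Algorithmic Implications}
\label{sec:implications}

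\paragraph{Sweep budget.}
The terminal reward needs about $T/\alpha$ sweeps to reach the root, so a ceiling on the step size imposes a minimum training time. Varying the step size over training does not avoid it.

\begin{proposition}[Sweeps for relative accuracy]
\label{prop:sweeps}
Start value-space TD from zero at all nonterminal states. Let $W_n=v(s_0)/V(s_0)$ after $n$ sweeps, and let $0<\varepsilon\le\frac14$.
\begin{enumerate}[label=(\alph*), leftmargin=*]
\item With $\alpha=c\,\varepsilon^2/\sqrt T$ and $n\ge C\varepsilon^{-2}\sqrt T\,(T+\log(1/\varepsilon))$, every member of $\M(T,\chi)$ has $\E(W_n-1)^2\le\varepsilon^2$.
\item For any deterministic step sizes $\alpha_1,\dots,\alpha_n\in[0,1]$ shared by the states, $\E(W_n-1)^2\le\varepsilon^2$ on the chain requires $n\ge\chi T^{3/2}/(20\varepsilon^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Appendix~\ref{app:sweeps}.
\end{proof}

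The product of the $T$ empirical success frequencies has relative variance $(1+\chi/n)^T-1$, so it needs only $O(T/\varepsilon^2)$ sweeps. Incremental bootstrapping thus costs a factor $\sqrt T$ over this batch estimator.

For log-space TD with small constant $\alpha$, the steady-state ratio is bounded in probability only if $\alpha=O(1/T)$. From the zero table, $\Fl(v,y)\le v+e\alpha y$ bounds the mean ratio after $n$ sweeps by $\binom nT(e\alpha)^T\le(e^2\alpha n/T)^T$. Reaching an accurate steady state therefore takes $\Omega(T^2)$ sweeps.

\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
On the chain & \textbf{Value-space TD} & \textbf{Log-space TD}\\
\midrule
Accurate exactly when & $\alpha\ll T^{-1/2}$ & $\alpha\ll T^{-1}$\\
$\log(v/V)$ far above the threshold & $-\chi^2\alpha^2T/24$ & $+\chi\alpha T/2$\\
Sweeps from zero, fixed accuracy & $\Theta(T^{3/2})$ & $\Omega(T^2)$ at constant step size\\
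\bottomrule
\end{tabular}
\end{center}

\paragraph{Storing logarithms without the drift.}
The linear drift comes from the update rule. A critic that stores $\ell=\log v$ and sets
\[
\ell(s)\leftarrow\log\big((1-\alpha)e^{\ell(s)}+\alpha e^{\ell(s')}\big)
\]
performs \eqref{eq:val} exactly. It keeps the numerical range of logarithms and the larger threshold.

\paragraph{Scope.}
These results concern sampling error in a table whose states can all be sampled. Li's argument that a fixed additive \emph{approximation} error destroys the signal is unaffected, and it may still favor log-value outputs for a neural critic. We also measure accuracy by the value itself. Errors at neighboring states may partly cancel in a ratio of values, and we have not analyzed that effect.

\section{Conclusion}

Ordinary TD learns exponentially small values to relative accuracy in polynomially many sweeps whenever the relative policy variance is bounded, and the chain of forks determines its worst case exactly. Both critics drift once the step size is too large for the horizon: the value-space critic downward by $\chi^2\alpha^2/24$ per fork, and the log-space critic upward by $\chi\alpha/2$ per fork. Taking the gradient step in log space therefore shrinks the admissible step size by a factor $\sqrt T$.

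\clearpage
\appendix

\section{Proof of Theorem~\ref{thm:worst}}
\label{app:worst}

\emph{Step 1: one weight.} If $X\ge0$, $\E X=1$ and $\Var X\le\chi$, then
\begin{equation}
\E e^{-\lambda X}\le\E e^{-\lambda\xi}\qquad(\lambda\ge0).
\label{eq:laplace}
\end{equation}
This is the two-point bound behind Bennett's inequality \cite{bennett}. To verify it, note that $h(x)=\int_0^\lambda e^{-ux}\,du$ is convex and decreasing. Jensen's inequality under the size-biased law of $X$ gives
\[
1-\E e^{-\lambda X}=\E[Xh(X)]\ge h(\E X^2)\ge h(1/p)=1-\E e^{-\lambda\xi}.
\]

\emph{Step 2: induction on layers.} Let $z_j(t)$ be the field $w(s_j,t)$ of an independent chain, and let $\phi(x)$ be $e^{-x}$ or $x^2$. We claim that for all summable coefficients $a(s,t)\ge0$ on the positive-value states of layer $j$,
\[
\E\,\phi\Big(\sum_{s,t}a(s,t)w(s,t)\Big)\le\E\,\phi\Big(\sum_t\bar a(t)z_j(t)\Big),\qquad\bar a(t)=\sum_sa(s,t).
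\]
At $j=T$ both fields equal one. For $j<T$ put $b(s,u)=\sum_{t<u}a(s,t)q(u-t)$. By \eqref{eq:unroll} the sum on the left is $\sum_{s,u}b(s,u)\rho_{s,u}w(S_{s,u},u)$.

The draws at layer $j$ are independent of the field at layer $j+1$. Conditioning on them and applying the claim at $j+1$ bounds the left side by
\[
\E\,\phi\Big(\sum_u\bar b(u)X_u\,z_{j+1}(u)\Big),\qquad X_u=\sum_s\frac{b(s,u)}{\bar b(u)}\rho_{s,u},
\]
where terms with $\bar b(u)=0$ are dropped. The $X_u$ are independent and nonnegative, with mean one and variance at most $\chi$. Given $z_{j+1}$, replacing them by independent copies of $\xi$ does not decrease the expectation. For $e^{-x}$ this follows from \eqref{eq:laplace}, and for $x^2$ from the variance bound. By \eqref{eq:unroll} for the chain, the result is the right side of the claim.

\emph{Step 3: conclusion.} A single coefficient at $(s_0,0)$ gives the first two inequalities. The third follows from
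\begin{equation}
\log x=\int_0^\infty\frac{e^{-\lambda}-e^{-\lambda x}}{\lambda}\,d\lambda .
\label{eq:frullani}
\end{equation}
Expectation and integral may be exchanged because the integrand has one sign for each $x$, and variables of mean one have $\E\log^+<\infty$. \qed

\section{Proof of Lemma~\ref{lem:moments}}
\label{app:moments}

\emph{Step 1: variance.} Let $\tau'$ be an independent copy of $\tau$, and let $r_i=\Prob(\tau_i=\tau_i')$. By Parseval's identity,
\[
r_i=\frac1{2\pi}\int_{-\pi}^{\pi}\Big(1+\frac{4(1-\alpha)\sin^2(u/2)}{\alpha^2}\Big)^{-i}du\;\asymp\;\frac{\alpha}{\sqrt i}.
\]
The last step uses $\sin^2(u/2)\asymp u^2$ and $e^{-ix}\le(1+x)^{-i}\le(1+ix)^{-1}$. Expand the product in $\E Z_T^2=\E\prod_i(1+\chi\ind\{\tau_i=\tau'_i\})$ and restart the walks at each coincidence. With $\omega=\chi\sum_{i\le T}r_i\asymp\alpha\sqrt T$, this gives
\[
\omega\le\Var Z_T\le\sum_{j\ge1}\omega^j,
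\]
which proves the first claim.

\emph{Step 2: restarting.} Let $\mathcal F_i$ be generated by the first $i$ rows. Then $(Z_i)$ is a positive martingale with $Z_0=1$. Conditioning the walk on $\tau_i$ gives
\begin{equation}
Z_{i+l}/Z_i=\sum_t\nu_i(t)Z_l^{(i,t)},
\label{eq:restart}
\end{equation}
where $\nu_i$ is an $\mathcal F_i$-measurable probability vector and the $Z_l^{(i,t)}$ are copies of $Z_l$ independent of $\mathcal F_i$. Hence, for convex $\phi\ge0$,
\begin{equation}
\E[\phi(Z_{i+l}/Z_i)\mid\mathcal F_i]\le\E\phi(Z_l).
\label{eq:convex}
\end{equation}
Taking $\phi=(\log^-)^2$ shows that $l\mapsto\|\log^-Z_l\|_2$ is subadditive. Also $\E(\log^+Z_T)^2\le\E Z_T=1$. It therefore suffices to prove $\|\log^-Z_l\|_2\le C$ for $l\le c/\alpha^2$, with $c$ chosen so that $\Var Z_l\le\frac18$.

\emph{Step 3: counting halvings.} Put $i_0=0$ and $i_{r+1}=\inf\{i>i_r:Z_i<Z_{i_r}/2\}$. By \eqref{eq:convex} and Kolmogorov's maximal inequality, $\Prob(i_{r+1}\le l\mid\mathcal F_{i_r})\le\frac12$ on $\{i_r\le l\}$. So $N=\max\{r:i_r\le l\}$ satisfies $\Prob(N\ge r)\le2^{-r}$. Since $Z_{i_{r+1}-1}\ge Z_{i_r}/2$ and $Z_l\ge Z_{i_N}/2$,
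\[
\log^-Z_l\le(2N+1)\log2+\sum_{i\le l}\log^-(2Z_i/Z_{i-1}).
\]
By \eqref{eq:convex} and Cauchy--Schwarz, each summand has second moment at most
\[
C\,\E\big[Z_1^{-1/2};Z_1<\tfrac12\big]\le C\big(\E Z_1^{-1}\cdot\Prob(Z_1<\tfrac12)\big)^{1/2}.
\]
As $\sum_tq(t)^2\le\alpha$, Hoeffding's inequality gives $\Prob(Z_1<\frac12)\le e^{-p^2/(2\alpha)}$. If the first row begins with exactly $L$ zeros, then $Z_1\ge\alpha(1-\alpha)^L$. Since $\Prob(L=j)=p(1-p)^j$, we get $\E Z_1^{-1}\le C/\alpha$ for $\alpha\le p/2$. The sum of at most $c/\alpha^2$ such terms is thus bounded in $L^2$. \qed

\section{Proof of Theorem~\ref{thm:value}}
\label{app:value}

Throughout, $\alpha$ is sufficiently small. For $g\ge0$ write $Z_T[g]=\Et[g(\tau_T)\prod_i\xi_{i,\tau_i}]$. A superscript $\Gamma$ means that the weights are replaced by independent variables $\gamma_{i,t}\sim\mathrm{Gamma}(k)/k$, of mean one and variance $1/k$. Constants may also depend on the fixed shape $k>0$.

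\subsection{The stationary gamma model}

We rederive the stationary structure of \cite{css} in the form needed here. Let $\psi$ be the digamma function, and let $\theta>0$ solve
\[
\psi(\theta+k)-\psi(\theta)=-\log(1-\alpha).
\]
The left side decreases from $\infty$ to $0$ and is asymptotic to $k/\theta$, so $\theta$ exists and $\theta\sim k/\alpha$. Call a positive random sequence $(g(t))_{t\ge0}$ \emph{balanced} if the ratios
\[
B_t=(1-\alpha)g(t)/g(t-1)
\]
are independent $\mathrm{Beta}(\theta,k)$ variables. The increments of $\log g$ then have mean zero.

\begin{lemma}
\label{lem:burke}
Let $g$ be balanced and independent of a gamma row $(\gamma_t)$. Then $g'(t)=\sum_{u>t}q(u-t)\gamma_ug(u)$ is balanced, and $\log(g'(0)/g(0))$ is integrable with mean
\[
\Lambda_k=\psi(\theta)+\log\frac{\alpha}{(1-\alpha)k}=-(1+o(1))\frac{\alpha^2}{24k^2}.
\]
\end{lemma}

\begin{proof}
Put $Y_t=k\gamma_t$ and $U_t=\sum_{l\ge1}Y_{t+l}B_{t+1}\cdots B_{t+l}$. Then
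\[
g'(t)=\frac{\alpha}{(1-\alpha)k}\,g(t)U_t,\qquad U_{t-1}=B_t(U_t+Y_t).
\]
Recall that for independent $U\sim\mathrm{Gamma}(\theta)$ and $Y\sim\mathrm{Gamma}(k)$, the ratio $U/(U+Y)$ is $\mathrm{Beta}(\theta,k)$ and independent of $U+Y$. So the random map $U\mapsto B(U+Y)$ preserves $\mathrm{Gamma}(\theta)$. Iterating it and using $B_1\cdots B_l\to0$ shows that $U_t\sim\mathrm{Gamma}(\theta)$. This gives the formula for the mean.

The ratios of $g'$ are $B_t'=U_t/(U_t+Y_t)\sim\mathrm{Beta}(\theta,k)$. Fix $N$ and suppose that $U_t,B'_{t+1},\dots,B'_N$ are independent, which is trivial at $t=N$. These variables are independent of $(Y_t,B_t)$. By the fact just recalled, $U_{t-1},B'_t,\dots,B'_N$ are then independent. Downward induction shows that $g'$ is balanced.

Let $G=e^\psi$. The definition of $\theta$ gives $e^{\Lambda_k}=(G(\theta+k)-G(\theta))/k$. The standard expansion $\psi(z+\frac12)=\log z+\frac1{24z^2}+O(z^{-4})$ gives $G(z+\frac12)=z+\frac1{24z}+O(z^{-3})$. At $z=\theta-\frac12$ we obtain $e^{\Lambda_k}=1-\frac1{24z(z+k)}+O(z^{-3})$.
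\end{proof}

From now on $g$ is balanced, independent of all rows, and has $g(0)=1$. Applying the lemma to rows $T,\dots,1$ yields
\begin{equation}
\E\log Z_T^\Gamma[g]=T\Lambda_k .
\label{eq:exact}
\end{equation}

\subsection{Upper bound on the mean}

Take $k=1/\chi$. The partition function is a nonnegative linear function of each row. Exchanging rows one at a time and using \eqref{eq:laplace} and \eqref{eq:frullani} therefore gives $\E\log Z_T\le\E\log Z_T^\Gamma$.

Given the rows, $Z_T^\Gamma[g]/Z_T^\Gamma$ is an average of $g$ under a probability vector. That vector has finite mean almost surely, because $\E\tau_T<\infty$. Jensen's inequality and $\E\log g(t)=0$ give $\E[\log Z^\Gamma_T[g]\mid\text{rows}]\ge\log Z_T^\Gamma$. By \eqref{eq:exact}, uniformly in $T$,
\begin{equation}
\E\log Z_T\le T\Lambda_{1/\chi}=-(1+o(1))\,\chi^2\alpha^2T/24 .
\label{eq:upper}
\end{equation}

\subsection{Exchanging rows in the other direction}

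Fix $\delta>0$ and take $1/k=(1+\delta)\chi$. We show that
\begin{equation}
\E\log Z_T[g]\ge T(\Lambda_k-C\alpha^3).
\label{eq:swap}
\end{equation}

\emph{Step 1: hybrids.} Let $H_i$ be the partition function with Bernoulli rows $1,\dots,i$, gamma rows $i+1,\dots,T$, and boundary $g$. Then
\[
H_i=\sum_tf(t)\,\xi_{i,t}\,g_i(t),\qquad H_{i-1}=\sum_tf(t)\,\gamma_{i,t}\,g_i(t).
\]
Here $f(t)=\Et[\prod_{j<i}\xi_{j,\tau_j};\tau_i=t]$, and $g_i$ is obtained from $g$ by applying the last $T-i$ rows. By Lemma~\ref{lem:burke}, $g_i$ is balanced. We now write $B_t$ for its ratios. The sequences $f$, $g_i$ and the two versions of row $i$ are independent.

Since $q$ is geometric, $\tilde f(t)=f(t)(1-\alpha)^{-t}$ is nondecreasing. Put
\[
\mu_t=\frac{\tilde f(t)B_1\cdots B_t}{\sum_u\tilde f(u)B_1\cdots B_u},\qquad
X=\sum_t\mu_t\xi_{i,t},\qquad X'=\sum_t\mu_t\gamma_{i,t},\qquad I=\sum_t\mu_t^2 .
\]
The denominator is finite, as $\E\tilde f(u)$ grows polynomially and $\E B<1$. We have $H_i/H_{i-1}=X/X'$.

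\emph{Step 2: $\mu$ is spread out.} Let $D_{t,l}=(B_{t+1}\cdots B_{t+l})^{-1}\ge1$. Monotonicity of $\tilde f$ gives
\begin{equation}
\mu_{t+l}\ge\mu_t/D_{t,l}.
\label{eq:shift}
\end{equation}
Let $\mu_t^\circ$ be $\mu_t$ recomputed with $B_{t+1},\dots,B_{t+l}$ set to one. This leaves the numerator unchanged and multiplies the denominator by a factor in $[1,D_{t,l}]$. Hence $\mu_t^\circ\le\mu_t\le D_{t,l}\mu_t^\circ$, and $\mu_t^\circ$ is independent of $D_{t,l}$. For integers $1\le r\le6$ it follows that
\begin{equation}
\E\sum_t\mu_tD_{t,l}^r\le\sum_t\E\mu_t^\circ\;\E D_{t,l}^{r+1}\le(\E B^{-r-1})^l\le(1+C\alpha)^l,
\label{eq:tilt}
\end{equation}
because $\E B^{-m}=\prod_{j=1}^m\frac{\theta+k-j}{\theta-j}$.

Take $l=\lceil1/\alpha\rceil$. Summing \eqref{eq:shift} over the shifts $1,\dots,l$ gives $\mu_t\le\alpha D_{t,l}$. By Jensen's inequality and \eqref{eq:tilt},
\begin{equation}
\E I^r\le\E\sum_t\mu_t^{1+r}\le C\alpha^r\qquad(r=1,\dots,6).
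\label{eq:overlap}
\end{equation}

\emph{Step 3: the zero weights.} Let $L_t=\min\{l\ge0:\xi_{i,t+l}\ne0\}$ and $a_l=\frac1{(l+1)(l+2)}$, so that $\sum_{l\ge0}a_l=1$. By \eqref{eq:shift},
\[
X\ge\sum_{u:\,\xi_{i,u}\ne0}\mu_u\ge\sum_ta_{L_t}\mu_{t+L_t}\ge\sum_t\mu_t\frac{a_{L_t}}{D_{t,L_t}} .
\]
Jensen's inequality gives $X^{-1}\le\sum_t\mu_tD_{t,L_t}/a_{L_t}$. Since $L_t$ is independent of $f$ and $g_i$, \eqref{eq:tilt} yields
\[
\E X^{-1}\le\sum_{l\ge0}p(1-p)^l(l+1)(l+2)(1+C\alpha)^l\le C .
\]
Hoeffding's inequality gives $\E[|X-1|^m\mid\mu]\le C_mI^{m/2}$. With $m=12$ and \eqref{eq:overlap}, we get $\Prob(X<\frac12)\le C\alpha^6$. By Cauchy--Schwarz, $\E[X^{-1/2};X<\frac12]\le C\alpha^3$.

\emph{Step 4: Taylor expansion.} For all $z>0$,
\[
-3|z-1|^3-z^{-1/2}\ind\{z<\tfrac12\}\;\le\;\log z-(z-1)+\tfrac12(z-1)^2\;\le\;\tfrac13(z-1)^3 .
\]
Given $\mu$, both $X$ and $X'$ have mean one, and their variances are $\chi I$ and $(1+\delta)\chi I$. The third central moment of $X'$ is $2k^{-2}\sum_t\mu_t^3\le CI^{3/2}$. Thus
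\[
\E\log(X/X')\ge\E\big[\tfrac12\delta\chi I-CI^{3/2}\big]-C\alpha^3\ge-C\,\E I^3-C\alpha^3\ge-C\alpha^3 .
\]
The middle inequality holds because the bracket is negative only when $I$ exceeds a positive constant. Summing over $i$ and using \eqref{eq:exact} proves \eqref{eq:swap}.

\subsection{Removing the boundary}

Put $x=\alpha^2T\to\infty$, $t_0=\lceil T/\alpha\rceil$ and $h=g/g(t_0)$. Then $\E\log Z_T[h]=\E\log Z_T[g]$.

An increment $\Delta$ of $\log g$ has $\E e^{\pm\Delta}\ge1$ by Jensen's inequality, and
\[
\E e^\Delta\,\E e^{-\Delta}=\E B\,\E B^{-1}=1+\frac{k}{(\theta+k)(\theta-1)}\le1+C_1\alpha^2 .
\]
Hence $\E h(t)\le e^{C_1\alpha^2|t-t_0|}$ and $\E\Delta^2\le\E(e^\Delta+e^{-\Delta}-2)\le2C_1\alpha^2$.

Fix a large $K$, and define
\[
J=\{t\ge0:|t-t_0|\le KT\},\qquad M=\max_{t\in J}\log h(t)\ge0,\qquad Y=Z_T[h\ind_{J^c}].
\]
Then $Z_T[h]\le e^M(Z_T+Y)$. The constants below do not depend on $K$. Doob's inequality on each side of $t_0$ gives $\E M\le C\sqrt{Kx}$.

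The variable $\alpha\tau_1$ has mean one and $\Prob(\alpha\tau_1>z)\le e^{1-z}$, so $\E e^{\lambda(\alpha\tau_1-1)}\le e^{C\lambda^2}$ for $|\lambda|\le\frac12$. Taking $\lambda=\pm(C_1+1)\alpha$, we find for large $K$ and $x\ge1$ that
\[
\E Y\le e^{-Kx}\,\E e^{(C_1+1)\alpha^2|\tau_T-t_0|}\le Ce^{-Kx+Cx}\le e^{-Kx/2}=:y .
\]
Now $1+Y/Z_T\le(1+Y/y)(1+y/Z_T)$. Using $(a-b)^+\le a^2/b$ for $b>0$, and then \eqref{eq:apriori},
\[
\E\log(1+Y/Z_T)\le2\log2+\E(\log^-Z_T-Kx/2)^+\le2\log2+Cx/K .
\]
Together with \eqref{eq:swap}, these bounds give
\[
\frac{\E\log Z_T}{x}\ge\frac{\Lambda_k}{\alpha^2}-C\alpha-C\sqrt{K/x}-\frac CK-\frac{2\log2}{x}.
\]
Pass to the limit along the sequence, then let $K\to\infty$, and then $\delta\to0$. With \eqref{eq:upper},
\begin{equation}
\frac{\E\log Z_T}{\alpha^2T}\to-\frac{\chi^2}{24}\qquad\text{whenever }\alpha\to0\text{ and }\alpha^2T\to\infty .
\label{eq:mean}
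\end{equation}

\subsection{Concentration}

Split the rows into $b=\lfloor\sqrt x\rfloor$ consecutive blocks of lengths $l_j\in\{\lfloor T/b\rfloor,\lceil T/b\rceil\}$. Let $m_j$ be the number of rows before block $j$. By \eqref{eq:restart} and concavity,
\[
\log Z_T\ge\sum_{j\le b}\zeta_j,\qquad \zeta_j=\sum_t\nu_{m_j}(t)\log Z_{l_j}^{(m_j,t)} .
\]
Given $\mathcal F_{m_j}$, the variable $\zeta_j$ has mean $\E\log Z_{l_j}$, and its second moment is at most $C(x/b)^2$ by \eqref{eq:apriori}. Thus $\sum_j\zeta_j$ has variance at most $Cx^2/b$. Since $\alpha^2l_j\to\infty$, \eqref{eq:mean} applies to both block lengths, and $x^{-1}\sum_j\zeta_j\to-\chi^2/24$ in $L^2$. The remainder $\log Z_T-\sum_j\zeta_j$ is nonnegative and has mean $o(x)$, again by \eqref{eq:mean}. This proves convergence in $L^1$. \qed

\section{Proof of Theorem~\ref{thm:log}}
\label{app:log}

Write $F=\Fl$, and let $w_i(t)$ be the steady-state ratio at $s_i$, taken $t$ sweeps ago. These ratios are bounded, $w_T=1$, and $\Wl=w_0(0)$. By homogeneity,
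\begin{equation}
w_{i-1}(t-1)=F\big(w_{i-1}(t),\,\xi_{i,t}w_i(t)\big),
\label{eq:logrec}
\end{equation}
where $\xi_{i,t}$ is independent of $(w_{i-1}(t),w_i(t))$.

\emph{Step 1: a moment inequality.} Fix $\beta\in(1,2]$ and $b>\beta^2\chi/2$. We claim that for small $\alpha$ and all $u,v\ge0$,
\begin{equation}
\E F(v,\xi u)^\beta\le(1-\alpha)v^\beta+\alpha(1+b\alpha)u^\beta .
\label{eq:power}
\end{equation}
By homogeneity and continuity we may take $v=1$. Let $A=e/p$, and choose $u_0>1$ such that $1+4Au\le u^\beta/2$ for all $u\ge u_0$.

For $u\ge u_0$, we use \eqref{eq:lip} and $(1+z)^\beta\le1+4z+4z^\beta$ to get
\[
\E F(1,\xi u)^\beta\le(1+A\alpha u)^\beta\le1+4A\alpha u+4(A\alpha u)^\beta\le1-\alpha+\alpha u^\beta,
\]
provided $4A^\beta\alpha^{\beta-1}\le\frac12$.

For $u\le u_0$ and small $\alpha$, the floor is inactive, so $F(1,\xi u)^\beta=e^{\alpha\beta(\xi u-1)}$. The right side of \eqref{eq:power} minus the left side is, uniformly on $[0,u_0]$,
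\[
\alpha\big[u^\beta-1-\beta(u-1)\big]+\alpha^2\Big[bu^\beta-\tfrac{\beta^2}2\big((u-1)^2+\chi u^2\big)\Big]+O(\alpha^3).
\]
The second bracket is bounded below by a positive constant in a neighborhood of $u=1$. The first is nonnegative, and is bounded below by a positive constant outside that neighborhood. This proves \eqref{eq:power}.

\emph{Step 2: upper bound.} Stationarity, \eqref{eq:logrec} and \eqref{eq:power} give $\E w_{i-1}^\beta\le(1+b\alpha)\E w_i^\beta$. Hence $\E\Wl\le e^{b\alpha T/\beta}$. Since $b/\beta$ can be arbitrarily close to $\chi/2$,
\begin{equation}
\log\E\Wl\le(\tfrac12\chi+o(1))\,\alpha T .
\label{eq:logupper}
\end{equation}

\emph{Step 3: a linear minorant.} The function $z\mapsto F(1,z)$ equals $e^{\alpha(z-1)}$ up to $z=1/\alpha$ and continues along its tangent, so it is convex. For $\alpha<p$, its tangent at $z=\xi$ gives
\[
F(v,\xi u)\ge e^{\alpha(\xi-1)}\big[(1-\alpha\xi)v+\alpha\xi u\big]=(1-\alpha)e^{\eta(\xi)}v+\alpha\,e^{\chi\alpha}\xi u .
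\]
Here we used that $\xi-1=\chi$ whenever $\xi\ne0$, and we set
\[
\eta(z)=\alpha(z-1)+\log\frac{1-\alpha z}{1-\alpha}=\tfrac12\alpha^2(1-z^2)+O(\alpha^3),\qquad z\in\{0,1/p\}.
\]
Insert this bound into \eqref{eq:logrec} and iterate, dropping nonnegative remainders. The result is
\[
\Wl\ge e^{\chi\alpha T}\,\Et[\Pi e^{\Sigma}],\qquad
\Pi=\prod_i\xi_{i,\tau_i},\qquad\Sigma=\sum_i\sum_{\tau_{i-1}<t<\tau_i}\eta(\xi_{i,t}).
\]

\emph{Step 4: lower bound.} By Cauchy--Schwarz, $\Et[\Pi e^\Sigma]\ge Z_T^2/N$, where $N=\Et[\Pi e^{-\Sigma}]$. For a fixed walk, all the sites in $\Pi$ and $\Sigma$ are distinct. With $\kappa=\E e^{-\eta(\xi)}=1+\frac12\chi\alpha^2+O(\alpha^3)$, we therefore have
\[
\E N=\Et\,\kappa^{\tau_T-T}=\Big(\frac{\alpha}{1-(1-\alpha)\kappa}\Big)^T\le\exp\big(\tfrac12\chi\alpha T+C\alpha^2T\big).
\]
Since $\E\log N\le\log\E N$,
\begin{equation}
\E\log\Wl\ge\tfrac12\chi\alpha T+2\,\E\log Z_T-C\alpha^2T .
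\label{eq:loglower}
\end{equation}
Moreover, $\E\log Z_T=o(1+\alpha T)$. Along subsequences with $\alpha T\to\infty$, this follows from \eqref{eq:apriori}. Along subsequences with $\alpha T$ bounded, Lemma~\ref{lem:moments} shows that $Z_T\to1$ in probability and that $\log Z_T$ is uniformly integrable.

\emph{Step 5: combine.} By \eqref{eq:logupper} and \eqref{eq:loglower}, there are numbers $0\le d=o(1+\alpha T)$ such that $Q=\log\Wl-\frac12\chi\alpha T-d$ has $\E e^Q\le1$ and $\E Q\ge-2d$. Thus $\E(e^Q-1-Q)\le2d$. Since $e^z-1-z\ge c\min\{z^2,|z|\}$, we conclude that $\E|Q|\le C(d+\sqrt d)=o(1+\alpha T)$. \qed

\section{Proof of Proposition~\ref{prop:sweeps}}
\label{app:sweeps}

\emph{(a) Upper bound.} Couple the run with the steady state through its last $n$ sweeps. Monotonicity gives $0\le W_n\le W$, and unrolling gives $\E W_n=\Prob(\tau_T\le n)$. Hence
\[
\E(W_n-1)^2\le\Var W+2\,\Prob\big(\mathrm{Binomial}(n,\alpha)<T\big)\le C\alpha\sqrt T+2e^{-n\alpha/8}
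\]
when $n\alpha\ge2T$, by Theorem~\ref{thm:worst}, Lemma~\ref{lem:moments} and Chernoff's bound. The stated choices make each term at most $\varepsilon^2/2$.

\emph{(b) Lower bound.} Let a walk jump at each $t\in\{1,\dots,n\}$ independently with probability $a_t=\alpha_{n-t+1}$. Let $\tau_i$ be the time of its $i$th jump, or $\infty$ if there is none. Unrolling gives
\[
W_n=\Et\Big[\prod_{i\le T}\xi_{i,\tau_i};\ \tau_T\le n\Big].
\]
The hypothesis implies $\Prob(\tau_T\le n)=\E W_n\ge\frac34$. Put $m_{i,t}=\Prob(\tau_i=t,\tau_T\le n)$. Then $\operatorname{Cov}(W_n,\xi_{i,t})=\chi m_{i,t}$, so Bessel's inequality gives $\Var W_n\ge\chi\sum_{i,t}m_{i,t}^2$.

Let $N_t$ count the jumps up to time $t$, and let $A_t=\sum_{u\le t}a_u$. The martingale $N_t-A_t$, stopped at $\tau_T\wedge n$, has second moment at most $\E A_{\tau_T\wedge n}=\E N_{\tau_T\wedge n}\le T$. By Kolmogorov's inequality it leaves $[-2\sqrt T,2\sqrt T]$ with probability at most $\frac14$. So with probability at least $\frac12$, all $T$ sites $(i,\tau_i)$ lie in
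\[
\mathcal J=\{(i,t):1\le i\le T,\ 1\le t\le n,\ |i-A_t|\le2\sqrt T\},\qquad|\mathcal J|\le5n\sqrt T .
\]
Thus $\sum_{\mathcal J}m_{i,t}\ge T/2$, and Cauchy--Schwarz yields
\[
\varepsilon^2\ge\Var W_n\ge\frac{\chi\,(T/2)^2}{5n\sqrt T}=\frac{\chi T^{3/2}}{20n},
\]
which is the claimed bound on $n$. \qed

\end{document}
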